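# Lipschitz Modulus of the Optimal Set Mapping in Convex Optimization via Subdifferentials: Exact Range and Generic Value under the Extended Nürnberger Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much the subdifferentials at the optimal solution say about the Lipschitz modulus of the optimal set mapping of a canonically perturbed convex program in $\mathbb R^n$ with finitely many constraints. Under the extended Nürnberger condition (ENC), the moduli of all programs with the same function values and subdifferentials at the solution fill a closed interval. Its endpoints come from the extreme points and the boundary points of Minkowski sums of $n$ subdifferentials, and their ratio can be arbitrarily large. Nevertheless, after almost every translation of the constraint functions, a single formula in the subdifferentials gives the modulus at all points satisfying ENC. For $n\le 3$ this generic value is the modulus of the first-order model of the program, while for each $n\ge 4$ it need not be. If $n\ge2$ and some constraint is active, we also show that ENC is the weakest first-order condition guaranteeing strong Lipschitz stability.

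**Key words:** *Lipschitz modulus, convex programming, point-based formula, Minkowski sum, d.c. functions*

**Mathematics Subject Classification:** *49J53, 90C25, 90C31, 52A41*

## 1 Introduction

The aim of this paper is to determine when the *Lipschitz modulus* of the *optimal set mapping* of a convex program can be computed from the subdifferentials of the data at the nominal solution. Formulas involving only the nominal solution and data are called *point-based*. Such formulas for the modulus were obtained for linear programs in [2], and recently for convex quadratic objectives with linear constraints in [1]. For general convex data, Cánovas, Hantoute, López and Parra [4] expressed the modulus, under the *extended Nürnberger condition* (ENC), by means of Fréchet subdifferentials of d.c. functions. In [5] they reduced its computation to subproblems with exactly $n$ constraints. Both expressions contain an upper limit over nearby points, and we study whether that limit can be removed. Klatte and Kummer [11] showed that strong Lipschitz stability of degenerate smooth programs is not decided by derivatives at the nominal point. Our situation is different: stability is guaranteed by ENC, and only the value of the modulus is in question.

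We consider the problem
$$P(c,b):\quad \operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t. } g_i(x)\le b_i,\quad i=1,\dots,m, \tag{1.1}$$
where $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are convex. The space $\mathbb R^n$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and dual distance $d_*$. The parameter $(c,b)$ is measured by $\max\{\|c\|,\|b\|_\infty\}$. We write $\mathcal F^*(c,b)$ for the optimal set of (1.1). For $D\subset\{1,\dots,m\}$, $P_D(c,\beta)$ is the subproblem with constraints $g_i(x)\le\beta_i$, $i\in D$, and $\mathcal F_D^*$ is its optimal set mapping.

The mapping $\mathcal F^*$ is *strongly Lipschitz stable* at $(\bar c,\bar b)$ if it is single-valued and Lipschitz continuous around this parameter. In that case $\operatorname{lip}\mathcal F^*(\bar c,\bar b)$ is the infimum of its Lipschitz constants on neighborhoods of $(\bar c,\bar b)$.

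Let ENC hold at the solution $\bar x$. For each minimal subproblem $D$, consider the matrices $A$ with rows $a_i\in\partial g_i(\bar x)$, $i\in D$. The sum of the rows of $A$ lies in the Minkowski sum $\sum_{i\in D}\partial g_i(\bar x)$. We take the supremum of $\|A^{-1}\|$ over the pairs $(D,A)$ for which the sum of the rows is, respectively, an *extreme* point, a *boundary* point, or *any* point of that set. This defines three point-based constants $\kappa_{\rm ext}\le\kappa_{\rm bd}\le\kappa_{\rm all}$. Our results are the following.

- Under ENC, the moduli of the programs having the given values and subdifferentials at $\bar x$ form exactly the interval $[\kappa_{\rm ext},\kappa_{\rm bd}]$ (Theorem 3.1). The whole interval is realized by programs that agree at $\bar x$ to infinite order.
- If ENC fails, $n\ge2$ and some constraint is active, an arbitrarily flat modification of the data produces a program that is not strongly Lipschitz stable (Theorem 3.4).
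- Replace each $g_i$ by $g_i(\cdot+z_i)$. For all $(z_1,\dots,z_m)$ outside countably many Lipschitz hypersurfaces, the modulus equals $\kappa_{\rm all}$ at every point where ENC holds (Theorem 4.2).
- For $n\le3$ the three constants coincide at all ENC points after almost every translation. For each $n\ge4$ this can fail on an open set of translations (Theorem 4.6).

Concerning the organization, §2 collects notation and auxiliary results, §3 determines the range of the modulus, §4 deals with translations, and §5 presents the conclusions.

## 2 Preliminaries

We write co, cone, ext and bd for the convex hull, the conical convex hull (containing $0_n$), the set of extreme points and the boundary in $\mathbb R^n$. The Euclidean norm is $\|\cdot\|_2$. We put $g=(g_1,\dots,g_m)$ and $g_D=(g_i)_{i\in D}$. For a nonsingular $n\times n$ matrix $A$ (see [2] or [5, (3.2)]),
$$\|A^{-1}\|:=\max_{\|\beta\|_\infty\le1}\|A^{-1}\beta\|=\Big(\min_{\|\lambda\|_1=1}\|A^\top\lambda\|_*\Big)^{-1}. \tag{2.1}$$

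Fix $((\bar c,\bar b),\bar x)\in\operatorname{gph}\mathcal F^*$, and let $T_{\bar b}(\bar x)=\{i\mid g_i(\bar x)=\bar b_i\}$. The *Slater constraint qualification* (SCQ) asks for a point satisfying all constraints strictly. Equivalently, some $w$ satisfies $g_i'(\bar x;w)<0$ for all $i\in T_{\bar b}(\bar x)$. We call $D\subset T_{\bar b}(\bar x)$ a *KKT set* if
$$(\partial f(\bar x)+\bar c)\cap\operatorname{cone}\Big(\bigcup_{i\in D}-\partial g_i(\bar x)\Big)\ne\varnothing .$$
The existence of a KKT set is sufficient for the optimality of a feasible point, and it is necessary under SCQ.

**Definition 2.1.** ([6], [3]) ENC holds at $((\bar c,\bar b),\bar x)$ if SCQ holds and no KKT set has fewer than $n$ elements. In this case $\mathcal T$ denotes the family of KKT sets with exactly $n$ elements.

The family $\mathcal T$ is nonempty by Carathéodory's theorem. By the *first-order data* we mean the values and subdifferentials of $f,g_1,\dots,g_m$ at $\bar x$. Both ENC and $\mathcal T$ depend only on them.

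**Theorem 2.2.** ([6, Thm. 10], [5, Thms. 3.1 and 3.6]) *Assume that* ENC *holds at* $((\bar c,\bar b),\bar x)$. *Then* $\mathcal F^*$ *and all* $\mathcal F_D^*$, $D\in\mathcal T$, *are strongly Lipschitz stable at the nominal parameters, and*
$$\operatorname{lip}\mathcal F^*(\bar c,\bar b)=\max_{D\in\mathcal T}\operatorname{lip}\mathcal F_D^*(\bar c,\bar b_D).$$

Let $\mathcal A_D$ be the compact convex set of matrices with rows $a_i\in\partial g_i(\bar x)$, $i\in D$. Let $\partial_Bg_D(\bar x)$ be the set of limits of Jacobians $\nabla g_D(x^r)$, where $x^r\to\bar x$ through points of differentiability. It is a nonempty compact subset of $\mathcal A_D$. The gradient of a convex function is continuous on its domain [14, Thm. 25.5]. Hence *the points $x^r$ may be restricted to any dense set of differentiability points* without changing $\partial_Bg_D(\bar x)$.

The next three lemmas are essentially known, and we prove them in the form needed later. The first two are close to the analysis of ENC in [3] and [5]. The third is a familiar argument for interval matrices (compare [15]).

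**Lemma 2.3.** *Assume* ENC *and let* $D\in\mathcal T$. *For all* $a_0\in\partial f(\bar x)+\bar c$ *and* $A\in\mathcal A_D$, *the matrix* $A$ *is nonsingular and the solution of* $a_0+A^\top\lambda=0_n$ *has positive coordinates.*

*Proof.* Let $Z$ be the set of pairs $(a_0,A)$ for which this equation has a solution $\lambda\ge0$. It is nonempty because $D\in\mathcal T$. By SCQ there are $w$ and $\delta>0$ with $\langle a_i,w\rangle\le-\delta$ for all admissible rows. Hence $\delta\|\lambda\|_1\le\langle a_0,w\rangle$, so the multipliers are bounded and $Z$ is closed.

Let $(a_0,A)\in Z$. If $A$ were singular or some $\lambda_i$ were zero, Carathéodory's theorem would give a KKT set with fewer than $n$ elements. Thus $A$ is nonsingular and $\lambda>0$, which also shows that $Z$ is relatively open. Since $(\partial f(\bar x)+\bar c)\times\mathcal A_D$ is connected, it coincides with $Z$. □

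**Lemma 2.4.** *Under* ENC,
$$\operatorname{lip}\mathcal F^*(\bar c,\bar b)=\max_{D\in\mathcal T}\ \max_{A\in\partial_Bg_D(\bar x)}\|A^{-1}\|. \tag{2.2}$$

*Proof.* Fix $D\in\mathcal T$. By compactness, Lemma 2.3 remains true when a small closed ball is added to each of the sets $\partial f(\bar x)+\bar c$ and $\partial g_i(\bar x)$. Choose an open ball $U$ around $\bar x$ such that $\partial f(x)+c$ and $\partial g_i(x)$ lie in the enlarged sets for $x\in U$ and $c$ near $\bar c$. The KKT conditions then give $x\in\mathcal F_D^*(c,g_D(x))$.

By the mean value theorem, for $x,x'\in U$ we have $g_D(x)-g_D(x')=A(x-x')$ for some $A$ with rows in the enlarged sets. So $g_D$ is bi-Lipschitz on $U$, and $g_D(U)$ is open by invariance of domain. If $\gamma$ is the inverse of $g_D|_U$, it follows that $\mathcal F_D^*(c,\beta)=\{\gamma(\beta)\}$ near $(\bar c,\bar b_D)$.

When $g_D$ is differentiable at $x\in U$, the map $\gamma$ has derivative $\nabla g_D(x)^{-1}$ at $g_D(x)$. Almost every point of $g_D(U)$ is of this form, since Lipschitz maps preserve null sets. The Lipschitz constant of $\gamma$ on an open ball is both the supremum and the essential supremum of the norm of its derivative. Shrinking the ball to $\bar b_D$ and applying Theorem 2.2 yields (2.2). □

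**Lemma 2.5.** *Assume* ENC, *let* $D\in\mathcal T$, *and let* $C_i\subset\partial g_i(\bar x)$, $i\in D$, *be nonempty compact convex sets. The maximum of* $\|A^{-1}\|$ *over the matrices with rows* $a_i\in C_i$ *is attained at a matrix with* $a_i\in\operatorname{ext}C_i$ *for all* $i$.

*Proof.* Write $A^{-1}=\operatorname{adj}A/\det A$. Numerator and denominator are affine in each single row, and the determinant does not vanish on $\mathcal A_D$. Hence $\|A^{-1}\|$ is quasiconvex in each row. Starting from a maximizer, replace the rows by extreme points one at a time. □

## 3 Lipschitz Modulus via Minkowski Sums of Subdifferentials

Under ENC, put $S_D=\sum_{i\in D}\partial g_i(\bar x)$ and $\sigma(A)=\sum_{i\in D}a_i$, and define
$$\begin{aligned}
\kappa_{\rm ext}&=\sup\{\|A^{-1}\|: D\in\mathcal T,\ A\in\mathcal A_D,\ \sigma(A)\in\operatorname{ext}S_D\},\\
\kappa_{\rm bd}&=\max\{\|A^{-1}\|: D\in\mathcal T,\ A\in\mathcal A_D,\ \sigma(A)\in\operatorname{bd}S_D\},\\
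\kappa_{\rm all}&=\max\{\|A^{-1}\|: D\in\mathcal T,\ A\in\mathcal A_D\}.
\end{aligned}$$
The *first-order model* of (1.1) at $\bar x$ is obtained by replacing each $g_i$ with
$$h_i(x):=g_i(\bar x)+\max_{a\in\partial g_i(\bar x)}\langle a,x-\bar x\rangle .$$

For $d\ne0_n$, let $C_i(d)$ be the set of maximizers of $\langle\cdot,d\rangle$ on $\partial g_i(\bar x)$. The maximizers on $S_D$ form the set $\sum_{i\in D}C_i(d)$. By the supporting hyperplane theorem, for $A\in\mathcal A_D$,
$$\sigma(A)\in\operatorname{bd}S_D\iff\text{there is } d\neq0_n \text{ with } a_i\in C_i(d)\text{ for all } i\in D. \tag{3.1}$$

A *gauge* at $\bar x$ is a strictly convex $\omega:\mathbb R^n\to\mathbb R$ with $\omega(\bar x)=0$ and $\partial\omega(\bar x)=\{0_n\}$. Examples are $\|x-\bar x\|_2^2$ and $\int_0^{\|x-\bar x\|_2}e^{-1/s}ds$, the second of which vanishes to infinite order. If $\varphi\le\tilde\varphi\le\varphi+\omega$, with $\varphi$ and $\tilde\varphi$ convex, then these two functions have the same value and subdifferential at $\bar x$.

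**Theorem 3.1.** *Assume that* ENC *holds at* $((\bar c,\bar b),\bar x)$. *Then:*

(i) $\kappa_{\rm ext}\le\operatorname{lip}\mathcal F^*(\bar c,\bar b)\le\kappa_{\rm bd}$.

(ii) *The modulus of the first-order model is* $\kappa_{\rm ext}$.

(iii) *For every* $\kappa\in[\kappa_{\rm ext},\kappa_{\rm bd}]$ *and every gauge* $\omega$ *there are convex functions* $\tilde g_i$, *with* $h_i\le\tilde g_i\le h_i+\omega$, *such that the program with data* $(f,\tilde g)$ *has modulus* $\kappa$ *at* $(\bar c,\bar b)$.

*Proof.* (i) Let $D\in\mathcal T$ and $A\in\mathcal A_D$ with $e:=\sigma(A)\in\operatorname{ext}S_D$. The convex function $G=\sum_{i\in D}g_i$ satisfies $\partial G(\bar x)=S_D$. By [14, Thm. 25.6], $S_D$ is the convex hull of the compact set of limits of gradients of $G$. So $e=\lim\nabla G(x^r)$ for some $x^r\to\bar x$.

Each $g_i$, $i\in D$, is differentiable at $x^r$, because $\sum_{i\in D}\partial g_i(x^r)$ is a singleton. Along a subsequence, $\nabla g_D(x^r)\to A'\in\mathcal A_D$ with $\sigma(A')=e$. If $a_j'\ne a_j$ for some $j$, then $e$ would be the midpoint of the two distinct points $e\pm(a_j'-a_j)\in S_D$. Hence $A=A'\in\partial_Bg_D(\bar x)$, and (2.2) gives the lower bound.

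Now let $A\in\partial_Bg_D(\bar x)$. Write $A=\lim\nabla g_D(x^r)$ with $\bar x\ne x^r\to\bar x$ and $(x^r-\bar x)/\|x^r-\bar x\|\to d$. By monotonicity,
$$\langle\nabla g_i(x^r)-a,\ x^r-\bar x\rangle\ge0\quad\text{for all }a\in\partial g_i(\bar x).$$
Normalizing and passing to the limit gives $a_i\in C_i(d)$ for all $i\in D$. The upper bound follows from (3.1) and (2.2).

(ii) If $h_D$ is differentiable at $x\ne\bar x$, then $C_i(x-\bar x)=\{\nabla h_i(x)\}$ for all $i\in D$. Thus $\sigma(\nabla h_D(x))$ is an exposed point of $S_D$, and $\|\nabla h_D(x)^{-1}\|\le\kappa_{\rm ext}$. By (2.2) the modulus of the model is at most $\kappa_{\rm ext}$, and (i) gives equality.

(iii) Choose $D_0$ and $A$ attaining $\kappa_{\rm bd}$, and $d$ as in (3.1). Define
$$\hat h_i(x)=\max\{h_i(x),\ g_i(\bar x)+\langle a_i,x-\bar x\rangle+\omega(x)\},\quad i\in D_0,$$
and $\hat h_i=h_i$ for $i\notin D_0$. Then $h_i\le\hat h_i\le h_i+\omega$.

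At each point $\bar x+td$, $t>0$, the second term of the maximum is strictly larger than the first for every $i\in D_0$. The same therefore holds on a neighborhood of that point. At the differentiability points of $\omega$ in these neighborhoods, $\nabla\hat h_i=a_i+\nabla\omega$, which tends to $a_i$ as we approach $\bar x$. So $A\in\partial_B\hat h_{D_0}(\bar x)$. By (2.2) and (i), the program with constraint functions $\hat h_i$ has modulus $\kappa_{\rm bd}$.

Finally, put $g^\theta=(1-\theta)h+\theta\hat h$ for $\theta\in[0,1]$. Let $\mathcal J_D$ be the compact set of limits of the pairs $(\nabla h_D(x),\nabla\hat h_D(x))$, as $x\to\bar x$ through the dense set where both $h$ and $\hat h$ are differentiable. By (2.2), the modulus of the program with data $(f,g^\theta)$ is
$$\max_{D\in\mathcal T}\ \max_{(A,A')\in\mathcal J_D}\big\|\big((1-\theta)A+\theta A'\big)^{-1}\big\|.$$
All the matrices being inverted belong to $\mathcal A_D$, so this expression is continuous in $\theta$. It equals $\kappa_{\rm ext}$ at $\theta=0$ and $\kappa_{\rm bd}$ at $\theta=1$. Hence it takes every intermediate value. □

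The *direction space* of a nonempty convex set $C$ is the linear span of $C-C$. Subspaces are called *independent* if their sum is direct.

**Corollary 3.2.** *Under* ENC, *the first-order data determine the modulus if and only if* $\kappa_{\rm ext}=\kappa_{\rm bd}$. *This equality holds if, for all* $D\in\mathcal T$ *and* $d\ne0_n$, *the direction spaces of the faces* $C_i(d)$, $i\in D$, *are independent. In particular, it holds if at most one of the sets* $\partial g_i(\bar x)$, $i\in T_{\bar b}(\bar x)$, *has a nondegenerate segment in its boundary.*

*Proof.* The first assertion follows from Theorem 3.1. For the second, by (3.1) and Lemma 2.5, $\kappa_{\rm bd}$ is attained at a matrix with rows $a_i\in\operatorname{ext}C_i(d)$ for some $d\neq 0_n$. By independence, $\sigma$ is an affine bijection from $\prod_{i\in D} C_i(d)$ onto the face $\sum_{i\in D} C_i(d)$ of $S_D$. So $\sigma(A)$ is an extreme point of that face, and hence of $S_D$. In the last case, all the faces $C_i(d)$ but at most one are singletons. □

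Thus the modulus is point-based, for instance, when each active constraint function is differentiable at $\bar x$ or has a full-dimensional ellipsoid as subdifferential. In general the interval can be arbitrarily long.

**Example 3.3.** In $(\mathbb R^2,\|\cdot\|_\infty)$ take $f\equiv0$, $\bar c=(-1,0)$, $\bar b=\bar x=0_2$, $0<\alpha<1$, and
$$g_1(x)=x_1+x_2+\alpha|x_2|,\qquad g_2(x)=x_1-x_2+\alpha|x_2| .$$
ENC holds with $\mathcal T=\{\{1,2\}\}$. The matrices of $\mathcal A_{\{1,2\}}$ have rows $(1,p)$ and $(1,-q)$, with $p,q\in[1-\alpha,1+\alpha]$, and
$$\|A^{-1}\|=\max\{1,\ 2/(p+q)\}.$$
The Minkowski sum is the segment $\{2\}\times[-2\alpha,2\alpha]$. At its endpoints $p+q=2$, and all its points are boundary points. Therefore
$$[\kappa_{\rm ext},\kappa_{\rm bd}]=[1,\ (1-\alpha)^{-1}].$$
This program coincides with its own model, so its modulus is $1$. Raising the constraint functions by an amount that vanishes to infinite order at $\bar x$ can give any modulus up to $(1-\alpha)^{-1}$.

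ENC is not necessary for the stability of an individual program [6]. The next theorem shows that, apart from two degenerate situations, it is necessary if stability is to follow from the first-order data.

**Theorem 3.4.** *Let* $n\ge2$, $((\bar c,\bar b),\bar x)\in\operatorname{gph}\mathcal F^*$ *and* $T_{\bar b}(\bar x)\ne\varnothing$, *and assume that* ENC *fails. For every gauge* $\omega$ *there are convex functions with*
$$f\le\tilde f\le f+\omega,\qquad g_i\le\tilde g_i\le g_i+\omega,\quad i=1,\dots,m,$$
*for which* $\bar x$ *is still optimal at* $(\bar c,\bar b)$, *but whose optimal set mapping is not single-valued on any neighborhood of* $(\bar c,\bar b)$.

*Proof.* Any functions satisfying these inequalities preserve the optimality of $\bar x$. If SCQ fails, decreasing all the $\bar b_i$ makes the problem infeasible, so the original data already work. Otherwise there is a KKT set $D$ with $|D|<n$. By our hypotheses we may take $D\ne\varnothing$.

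Write $g_0=f$, and put $\hat g_i=g_i+\omega/2$ for $i\in D\cup\{0\}$. By the KKT conditions and strict convexity, $\bar x$ is the unique minimizer of $\Phi=\hat g_0+\langle\bar c,\cdot\rangle$ subject to $\hat g_i\le\bar b_i$, $i\in D$. Consequently $\Phi$ has compact level sets on this feasible set.

By SCQ there are $y^r\to\bar x$ and $\delta_r>0$ with $\hat g_i(y^r)<\bar b_i-\delta_r$ for $i\in D$. Let $x^r$ minimize $\Phi$ subject to $\hat g_i\le\bar b_i-\delta_r$, $i\in D$. Then $x^r\ne\bar x$. Moreover $x^r\to\bar x$, since $\Phi(x^r)\le\Phi(y^r)\to\Phi(\bar x)$. The KKT conditions at $x^r$ provide $a_i^r\in\partial\hat g_i(x^r)$ and $\lambda_i^r\ge0$ with
$$a_0^r+\bar c+\sum_{i\in D}\lambda_i^ra_i^r=0_n. \tag{3.2}$$

After passing to a subsequence, choose pairwise disjoint closed balls $B_r$, centered at $x^r$ and not containing $\bar x$. Let $\ell_i^r(x)=\hat g_i(x^r)+\langle a_i^r,x-x^r\rangle$. By strict convexity we can choose $0<\varepsilon_r\to0$ such that
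$$\varepsilon_r\le\min_{B_r}\omega/2,\qquad\{x\mid\hat g_i(x)\le\ell_i^r(x)+\varepsilon_r\}\subset B_r\quad\text{for all } i\in D\cup\{0\}.$$
Define
$$\tilde g_i=\max\Big\{\hat g_i,\ \sup_r(\ell_i^r+\varepsilon_r)\Big\},\quad i\in D\cup\{0\}.$$
Put $\tilde g_i=g_i$ for the remaining indices, and $\tilde f=\tilde g_0$. These functions satisfy the required inequalities. For $i\in D\cup\{0\}$ we have $\tilde g_i=\ell_i^r+\varepsilon_r$ near $x^r$.

Set $b_i^r=\tilde g_i(x^r)$ for $i\in D$, and $b_i^r=\max\{\bar b_i,g_i(x^r)\}+1/r$ otherwise. Then $b^r\to\bar b$. By (3.2), every point of $x^r+\{a_i^r\mid i\in D\}^\perp$ close to $x^r$ satisfies the KKT conditions of the new program at $(\bar c,b^r)$. This affine space has positive dimension, because $|D|<n$. □

## 4 Lipschitz Modulus via Generic Translations

For $z=(z_1,\dots,z_m)\in(\mathbb R^n)^m$, put $g_i^z(x)=g_i(x+z_i)$, and let $\mathcal F_z^*$ be the optimal set mapping for the data $(f,g^z)$. An *ENC point* of $\mathcal F_z^*$ is a point of its graph at which ENC holds. The family $\mathcal T$ and the constants of §3 now refer to $(f,g^z)$ and to that point. A *Lipschitz hypersurface* is the graph of a Lipschitz function over a hyperplane of $\mathbb R^{nm}$. A countable union of such sets is Lebesgue null and meager.

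Convex functions are differentiable almost everywhere, so a formula valid at almost every solution would be immediate. We seek one valid at *every* solution, including those lying on several kinks at once. The tool is the following lemma. Its proof uses the monotonicity and cone argument familiar from the study of singular sets of convex functions (compare [17]), applied here in the space of translations.

**Lemma 4.1.** *Given convex* $g_1,\dots,g_m$, *there is a countable union* $N$ *of Lipschitz hypersurfaces with the following property. For all* $z\notin N$ *and all* $x\in\mathbb R^n$, *every matrix with rows* $a_i\in\operatorname{ext}\partial g_i^z(x)$, $i=1,\dots,m$, *belongs to* $\partial_Bg^z(x)$.

*Proof.* Consider the countably many tuples $q=(R,B,w,p,\varepsilon)$, where $R\in\mathbb N$, $B$ is an open Euclidean ball with rational center and radius, $w=(w_1,\dots,w_m)$ consists of nonzero rational vectors, $p\in\mathbb Q^m$, and $\varepsilon>0$ is rational. Let $N_q$ be the set of those $z$ with $\max_i\|z_i\|_2\le R$ such that:

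(a) there is $x\in B$ such that, for each $i$, *some* $a\in\partial g_i^z(x)$ satisfies $\langle a,w_i\rangle\ge p_i$;

(b) there is no $x\in B$ such that, for each $i$, *all* $a\in\partial g_i^z(x)$ satisfy $\langle a,w_i\rangle>p_i-\varepsilon$.

First we show that $N_q$ lies in a Lipschitz hypersurface. Let $M>0$ bound the Euclidean norms of all subgradients of the $g_i$ at points within Euclidean distance $R$ of $B$, and put $\delta=\varepsilon/(2M)$.

Suppose that $z,z'\in N_q$ and $z'-z=tu$, where $t>0$ and $\|u_i-w_i\|_2<\delta$ for all $i$. Take $x$ and subgradients $a_i$ given by (a) for $z$. For any $a'\in\partial g_i(x+z_i')$, monotonicity gives $\langle a'-a_i,u_i\rangle\ge0$. Hence
$$\langle a',w_i\rangle\ge\langle a_i,w_i\rangle-2M\|u_i-w_i\|_2>p_i-\varepsilon ,$$
which contradicts (b) for $z'$.

It follows that, whenever $z,z'\in N_q$ and $z'-z=tw+v$ with $v\perp w$, we have $|t|\le\|v\|_2/\delta$. So $N_q$ is the graph of a Lipschitz function on a subset of $w^\perp$, and this function extends to all of $w^\perp$. Let $N$ be the union of the resulting hypersurfaces.

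Now let $z\notin N$, $x\in\mathbb R^n$, $a_i\in\operatorname{ext}\partial g_i^z(x)$ and $\eta>0$. Being extreme, $a_i$ does not belong to the compact convex set
$$\operatorname{co}\{a\in\partial g_i^z(x)\mid\|a-a_i\|_2\ge\eta\}.$$
Strict separation yields rational $w_i\ne0_n$, $p_i$ and $\varepsilon>0$ such that $\langle a_i,w_i\rangle\ge p_i$ and
$$a\in\partial g_i^z(x),\quad\langle a,w_i\rangle\ge p_i-\varepsilon\quad\Longrightarrow\quad\|a-a_i\|_2<\eta. \tag{4.1}$$

Take $R\ge\max_i\|z_i\|_2$. For every rational ball $B$ containing $x$, condition (a) holds, and so (b) must fail. The set of points at which all subgradients satisfy the strict inequalities in (b) is open, by upper semicontinuity of the subdifferential. It therefore contains a point of $B$ where $g^z$ is differentiable.

Shrinking $B$ to $x$, we obtain a matrix in $\partial_Bg^z(x)$ whose rows satisfy $\langle a_i',w_i\rangle\ge p_i-\varepsilon$. By (4.1), $\|a_i'-a_i\|_2<\eta$ for all $i$. Since $\eta$ is arbitrary and $\partial_Bg^z(x)$ is closed, the lemma follows. □

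**Theorem 4.2.** *Let* $g_1,\dots,g_m$ *be convex, and let* $N$ *be as in Lemma 4.1. For every* $z\notin N$, *every convex* $f$ *and every* ENC *point* $((\bar c,\bar b),\bar x)$ *of* $\mathcal F_z^*$,
$$\operatorname{lip}\mathcal F_z^*(\bar c,\bar b)=\kappa_{\rm all}=\max_{D\in\mathcal T}\ \max_{s\in\{-1,1\}^D}\ d_*\Big(0_n,\ \operatorname{co}\bigcup_{i\in D}s_i\,\partial g_i^z(\bar x)\Big)^{-1}. \tag{4.2}$$

*Proof.* By Lemma 2.5, $\kappa_{\rm all}$ is attained, for some $D\in\mathcal T$, at a matrix $A$ with rows $a_i\in\operatorname{ext}\partial g_i^z(\bar x)$. Choose arbitrary extreme subgradients for the indices outside $D$ and apply Lemma 4.1. This gives $A\in\partial_Bg_D^z(\bar x)$, and (2.2) proves the first equality.

The second follows from (2.1). Indeed, the convex hull in (4.2) consists exactly of the vectors $A^\top\lambda$ with $A\in\mathcal A_D$, $\|\lambda\|_1=1$ and $s_i\lambda_i\ge0$ for all $i\in D$. □

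**Remark 4.3.** The exceptional set cannot in general have smaller dimension. In Example 3.3, suppose that $z_1$ and $z_2$ have the same second coordinate. Then $\bar x=-z_1$ and $\bar b=g^z(\bar x)$ give an ENC point with modulus $1<\kappa_{\rm all}$. So $N$ must contain a hyperplane of $\mathbb R^4$.

One might expect Theorem 4.2 to hold because generic translations make the kinks of the constraints transversal, forcing $\kappa_{\rm ext}=\kappa_{\rm all}$. This explanation is correct only up to dimension three. To prove this we use two more lemmas. The first is Zajíček's covering of singular sets by d.c. surfaces [17], supplemented with the information on normal spaces that we need. Let $L_\varphi(x)$ denote the direction space of $\partial\varphi(x)$.

**Lemma 4.4.** *Let* $\varphi:\mathbb R^n\to\mathbb R$ *be convex and* $\varnothing\ne J\subset\{1,\dots,n\}$. *Write* $x=(t,y)$ *with* $t\in\mathbb R^J$. *There is a countable family of maps* $\phi:\mathbb R^{n-|J|}\to\mathbb R^J$, *with d.c. components, having the following property. If the coordinate projection maps* $L_\varphi(\hat t,\hat y)$ *bijectively onto* $\mathbb R^J$, *then some* $\phi$ *of the family satisfies* $\phi(\hat y)=\hat t$, *is differentiable at* $\hat y$, *and is such that the vectors* $(e_j,-\nabla\phi_j(\hat y))$, $j\in J$, *span* $L_\varphi(\hat t,\hat y)$.

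*Proof.* For $R\in\mathbb N$ and $p\in\mathbb Q^J$, consider the finite convex function
$$G_{R,p}(y)=\min_{\|t\|_2\le R}\{\varphi(t,y)-\langle p,t\rangle\}.$$
The family consists of the maps with components $\phi_j=(G_{R,p}-G_{R,p+\delta e_j})/\delta$, where $\delta>0$ is rational.

Take $R>\|\hat t\|_2$. If $(p,v)\in\partial\varphi(\hat t,\hat y)$, the minimum defining $G_{R,p}(\hat y)$ is attained at $\hat t$. Any $v'\in\partial G_{R,p}(\hat y)$ then makes $(p,v')$ a local, and hence global, subgradient of $\varphi$ at $(\hat t,\hat y)$. Injectivity of the projection gives $v'=v$. So $G_{R,p}$ is differentiable at $\hat y$, with gradient $v$.

The projection of $\partial\varphi(\hat t,\hat y)$ has nonempty interior. We can thus choose rational $p$ and $\delta>0$ such that this subdifferential contains points $(p,v)$ and $(p+\delta e_j,v^j)$, $j\in J$. Then $\phi_j(\hat y)=\hat t_j$ and
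$$(e_j,-\nabla\phi_j(\hat y))=\delta^{-1}\big[(p+\delta e_j,v^j)-(p,v)\big]\in L_\varphi(\hat t,\hat y).$$
These $|J|$ vectors are linearly independent, so they span $L_\varphi(\hat t,\hat y)$. □

The second lemma is a version of Whitney's counterexample to Sard's theorem [16], obtained by adding Cantor sets as in [10].

**Lemma 4.5.** *There are a differentiable* $\phi:\mathbb R^3\to\mathbb R$, *whose gradient is* $2$*-Lipschitz for the Euclidean norm, and a compact set* $Y$ *such that* $\nabla\phi=0_3$ *on* $Y$ *and* $\phi(Y)=[0,1]$.

*Proof.* Let $K=\{\sum_{j\ge1}\epsilon_j8^{-j}\mid\epsilon_j\in\{0,1\}\}$. Expansions in base $8$ show that $K+2K+4K=[0,1]$. Put $\rho(v)=\operatorname{dist}(v,K)^{1/2}$.

The set $K$ is null. Its bounded gaps consist, for each $j\ge1$, of $2^{j-1}$ intervals of length at most $8^{-j}$. Since $\sum_j2^j8^{-j/2}<\infty$, the function $1/\rho$ is locally integrable. Hence $\tau(v)=\int_0^v ds/\rho(s)$ is an increasing homeomorphism of $\mathbb R$.

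Let $\psi=\tau^{-1}$. The quotient $(v'-v)/(\tau(v')-\tau(v))$ lies between the minimum and the maximum of $\rho$ on the interval with endpoints $v$ and $v'$. Therefore $\psi'=\rho\circ\psi$.

For $\varepsilon>0$, the Lipschitz function $(\operatorname{dist}(\cdot,K)+\varepsilon)^{1/2}$ has derivative bounded in absolute value by $1/(2\rho)$ almost everywhere. Integrating and letting $\varepsilon\to0$ gives
$$|\rho(v')-\rho(v)|\le\tfrac12|\tau(v')-\tau(v)|.$$
So $\psi'$ is $\frac12$-Lipschitz, and it vanishes on $\tau(K)$. Take $\phi(y)=\psi(y_1)+2\psi(y_2)+4\psi(y_3)$ and $Y=\tau(K)^3$. □

We also use the theorem of Landis [12], proved in full by Pavlica and Zajíček [13]: *if $\phi:\mathbb R^2\to\mathbb R$ is d.c., the set of its values at points where it is differentiable with zero gradient is Lebesgue null.*

**Theorem 4.6.** (i) *Let* $n\le3$ *and let* $g_1,\dots,g_m$ *be convex. For almost every* $z$, *every convex* $f$ *and every* ENC *point of* $\mathcal F_z^*$,
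$$\kappa_{\rm ext}=\operatorname{lip}\mathcal F_z^*(\bar c,\bar b)=\kappa_{\rm all}.$$

(ii) *Let* $n\ge4$ *and* $\Lambda>1$. *There are convex* $g_1,\dots,g_n$ *and a nonempty open set* $W$ *of translations such that, with* $f\equiv0$, *each* $z\in W$ *has an* ENC *point where* $\kappa_{\rm all}>\Lambda\kappa_{\rm ext}$. *For almost every* $z\in W$, *the modulus at that point exceeds* $\Lambda$ *times the modulus of the first-order model.*

*Proof.* (i) We show that, for almost every $z$, the spaces $L_i=L_{g_i}(x+z_i)$ are independent at every $x$. This suffices. In that case $\sigma$ is an affine bijection from $\mathcal A_D$ onto $S_D$, so Lemma 2.5 gives $\kappa_{\rm ext}=\kappa_{\rm all}$, and Theorem 3.1 applies.

Suppose that the $L_i$ are dependent at some $x$. Let $E=\{i\mid L_i\ne\{0_n\}\}$ and $\nu=\sum_{i\in E}\dim L_i$. Since $\nu\ge2$ and $n\le3$, there are two possibilities: either $\nu\ge n$, or $n=3$, $\nu=2$ and the two nonzero spaces are the same line.

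For $i\in E$, choose $J_i$ such that $L_i$ projects bijectively onto $\mathbb R^{J_i}$. In the second case choose the same singleton for both indices. Let $\phi^i$ be given by Lemma 4.4. Split $z_i=(\zeta_i,\xi_i)$ according to $J_i$ and its complement $J_i^c$, and define $\Psi:\mathbb R^n\to\mathbb R^\nu$ by
$$\Psi(x')=\big(\phi^i(x'_{J_i^c}+\xi_i)-x'_{J_i}\big)_{i\in E}.$$
Then $\zeta:=(\zeta_i)_{i\in E}$ equals $\Psi(x)$. Moreover, $\Psi$ is differentiable at $x$, with rank less than $\nu$, because the rows of its $i$-th block span $L_i$.

There are countably many choices of $E$, $(J_i)$ and $(\phi^i)$. For each choice, the set of $z$ such that $\zeta$ is a critical value of $\Psi$ in this sense is the projection of a Borel set, and hence is Lebesgue measurable. By Fubini's theorem, it is enough to fix all coordinates of $z$ other than $\zeta$ and show that the critical values of $\Psi$ form a null set.

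The map $\Psi$ is locally Lipschitz. If $\nu>n$, its whole image is null. If $\nu=n$, the assertion follows from the area formula [9, 3.2.3]. In the remaining case, label the two indices $1$ and $2$. Then $\zeta_1-\zeta_2$ is a critical value of the d.c. function
$$y\mapsto\phi^1(y+\xi_1)-\phi^2(y+\xi_2),\qquad y\in\mathbb R^2,$$
and the theorem of Landis finishes the proof.

(ii) Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. Regard the function $\phi$ of Lemma 4.5 as a function of $(y_1,y_2,y_3)$, and embed $Y$ in $\mathbb R^{n-1}$ by adding zero coordinates. For $0<\alpha<1$ and $\eta>0$, put
$$\begin{aligned}
g_1(x)&=y_1+t+\alpha\big(|t-\eta\phi(y)|+\eta\|y\|_2^2\big),\\
g_2(x)&=y_1-t+\alpha|t|,\\
g_j(x)&=y_{j-1},\qquad j=3,\dots,n.
\end{aligned}$$
The function $g_1$ is convex, because both functions $\|y\|_2^2\pm\phi(y)$ are convex.

Let $W$ be the set of $z$ for which the first coordinate $\zeta$ of $z_1-z_2$ lies in $(0,\eta)$. Given $z\in W$, choose $\bar y\in Y$ with $\eta\phi(\bar y)=\zeta$, and set
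$$\bar x=(\zeta,\bar y)-z_1,\qquad\bar b=g^z(\bar x),\qquad\bar c=-(0,1,\dots,1).$$
Then $\bar x+z_1=(\eta\phi(\bar y),\bar y)$, and $\bar x+z_2$ has first coordinate $0$. Since $\nabla\phi(\bar y)=0$, the matrices of $\mathcal A_D$, with $D=\{1,\dots,n\}$, have rows
$$(p,\ e_1+2\alpha\eta\bar y),\quad(-q,\ e_1),\quad(0,e_2),\ \dots,\ (0,e_{n-1}),\qquad p,q\in[1-\alpha,1+\alpha].$$
The set $S_D$ is a segment, whose endpoints correspond to $(p,q)=(1\pm\alpha,1\mp\alpha)$.

Consider first these matrices with $\eta=0$. The solution of $A(t,y)=\beta$ is
$$t=\frac{\beta_1-\beta_2}{p+q},\qquad y_1=\frac{q\beta_1+p\beta_2}{p+q},\qquad y_{j-1}=\beta_j\quad(j\ge3).$$
At the endpoints of $S_D$ we have $p+q=2$, so $\|A^{-1}\|$ is bounded independently of $\alpha$. At $p=q=1-\alpha$, it tends to infinity as $\alpha\to1$. Fix $\alpha$ such that the latter norm is more than $\Lambda$ times the larger of the two endpoint norms.

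Still for $\eta=0$, the equation $\bar c+A^\top\lambda=0_n$ has the unique solution
$$\lambda=\Big(\frac q{p+q},\ \frac p{p+q},\ 1,\dots,1\Big)>0,$$
and every row of $A$ has negative inner product with $\bar c$.

By compactness of $Y$ and of the range of $(p,q)$, nonsingularity and all these strict inequalities persist for small $\eta>0$, uniformly in $z\in W$. The negative inner products give SCQ. The positivity of the unique multiplier shows that $D$ is the only KKT set. So ENC holds and $\kappa_{\rm all}>\Lambda\kappa_{\rm ext}$. The last assertion follows from Theorems 4.2 and 3.1(ii). □

## 5 Conclusions

Under ENC, the results can be summarized as
$$\kappa_{\rm ext}\ \le\ \operatorname{lip}\mathcal F^*(\bar c,\bar b)\ \le\ \kappa_{\rm bd}\ \le\ \kappa_{\rm all}.$$
Every value allowed by the first two inequalities occurs with the prescribed first-order data, and the last two inequalities are equalities after almost every translation. For affine constraints, or more generally for constraints differentiable at $\bar x$, all four quantities coincide, and one recovers the formula of [2] and [5, Cor. 3.7].

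For nonsmooth constraints, the upper limit in the formulas of [4] and [5] cannot be replaced by any expression in the first-order data that is valid for all programs. Generically it can be replaced by (4.2), which requires $2^{n-1}$ distances to convex sets for each minimal subproblem, since $s$ and $-s$ give the same value. The constant $\kappa_{\rm all}$ is the bound obtained by enclosing the generalized Jacobian in the product of the subdifferentials [7, Prop. 2.6.2]. That enclosure is often strict, already for piecewise affine maps (see [8]). Theorem 4.2 shows that it generically loses nothing in the modulus, even in the dimensions where generic transversality fails.

All the results concern finitely many constraints. Outside ENC, Theorem 3.4 gives instability for some program with the given first-order data, when $n\ge2$ and a constraint is active. We have not determined which finite moduli can occur in that case.
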